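\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathcal E}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\Sq}{\operatorname{Sq}}

\title[Analytic openness and algebraic cycles]
{Higher-Order Openness of Analytic Mappings: Algebraic Cycles and Algebraic Unsolvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

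\begin{document}

\begin{abstract}
We prove a higher-order open mapping theorem that holds for real-analytic mappings and fails for $C^\infty$ mappings. A graded Taylor model determines a mod $2$ homology class on its projectivized kernel. If this class is not the hyperplane section of an algebraic cycle of the kernel, then every analytic mapping with that model is open, with inverse exponent $1/i$ on the $i$th target block. No rank condition is imposed. For $n-1$ equations in $n$ unknowns with a clean kernel, this obstruction and the Brouwer degree decide exactly whether the model forces nontrivial solutions.

The dependence on algebraic cycles cannot be avoided. We give an affine family of quadratic mappings $Q_a:\R^{32}\to\R^{26}$, $0<a<1$, with the following property. All analytic mappings with second-order Taylor polynomial $Q_a$ are open at the origin if and only if the period ratio of an associated elliptic curve is not an even integer divided by an odd one. Hence the $2$-jets that force openness do not form a semialgebraic set, and the problem is algebraically unsolvable in the sense of Arnold.
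\end{abstract}

\maketitle

\section{Introduction}

When the first derivative of a mapping is not surjective, one tries to read local openness from its higher derivatives. Fix a finite-dimensional target
$$
Y=Y_1\oplus\cdots\oplus Y_p,\qquad m:=\dim Y,
$$
with projections $P_i$, and put $q_p(y):=\max_i\|P_iy\|^{1/i}$. A \emph{graded model} is a polynomial mapping $T:\R^n\to Y$ such that $P_iT$ is homogeneous of degree $i$. A mapping $f$ defined near $0$ is a \emph{realization} of $T$ if $f(0)=0$ and $P_i(f-T)(x)=o(\|x\|^i)$ for every $i$. It is \emph{open} at $0$ if it maps neighborhoods of $0$ onto neighborhoods of $0$.

Roubal \cite[Theorem~5.3]{Roubal} showed that if $T(h)=0$ and $T'(h)$ is surjective for some $h$, then every $C^p$ realization satisfies
\begin{equation}\label{eq:estimate}
\dist\bigl(0,f^{-1}(y)\bigr)\le Mq_p(y)\qquad(y\text{ near }0)
\end{equation}
for some $M$. Two questions lie behind this theorem and its many predecessors. Which models force openness? Can they be recognized by finitely many algebraic conditions on the derivatives?

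We study these questions for real-analytic realizations. The answer to the first involves the algebraic cycles of $T^{-1}(0)$. The answer to the second is negative, already at order two.

\subsection*{Position with respect to earlier work}

The regular-zero hypothesis goes back to Avakov \cite{Avakov} and to $p$-regularity theory \cite{Survey}. Versions of it underlie the homogeneous framework of Sussmann \cite{Sussmann} and the $\lambda$-truncations of Arutyunov \cite{Arutyunov}. Other sufficient conditions use the index of the Hessian \cite[Chapter~20]{AS}, the degree of a quadratic mapping \cite{AZ}, or intrinsic third derivatives \cite{BMP}. All these theorems apply to every sufficiently smooth realization. They therefore cannot imply our results, which cover models having a non-open $C^\infty$ realization.

Arnold's notion of algebraic solvability of a local problem requires the jets that decide the problem to form semialgebraic sets. He proved that this fails for Lyapunov stability \cite{Arnold}, and Ilyashenko did so for the center--focus problem \cite{Ilyashenko}. Those problems involve the flow of a differential equation. By contrast, openness of polynomial mappings of bounded degree is a semialgebraic property, by the Tarski--Seidenberg theorem. Franek and Kr\v c\'al \cite{FK} proved that robust solvability of piecewise linear systems is undecidable. Their obstruction is homotopy-theoretic and uses inputs of unbounded size, whereas ours appears on one fixed line of quadratic mappings.

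Several ingredients below are classical. Rescaling to the sphere is the blowing-up method of bifurcation theory \cite{BMS}. Topological obstructions to removing zeros are studied in \cite{Dancer,CL}, and Coffman and Lebl \cite[Question~4.3]{CL} ask how removal depends on the regularity class. The cycle that we construct is a real counterpart of the localized top Chern class \cite[Section~14.1]{Fulton}, and the parity count used for it is in the spirit of Borel and Haefliger \cite{BH}. That real algebraic invariants of a product of elliptic curves depend on the periods is known from the work of Bochnak and Kucharz \cite{BKelliptic}. The contribution here is that such invariants govern local openness.

The first main result is Theorem~\ref{thm:open}. Let $K\subset\R\PP^{n-1}$ be the projectivized zero set of $T$, and let $\lambda$ be the hyperplane class. The zeros of a small generic perturbation of $T$ define a class $e(T)\in H_{n-m-1}(K;\Z/2)$. If
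\begin{equation}\label{eq:condition}
e(T)\notin\lambda\frown H^{\alg}_{n-m}(K;\Z/2),
\end{equation}
then every analytic realization satisfies \eqref{eq:estimate} and has a non-isolated zero at the origin. A nonzero regular zero implies \eqref{eq:condition}. Theorem~\ref{thm:exact} is a converse for $m=n-1$ and clean kernels: the only other obstruction to an isolated zero is the Brouwer degree.

The second main result is Theorem~\ref{thm:pencil}. For $0<a<1$, put
\begin{equation}\label{eq:tau}
I(a):=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-a\sin^2\varphi}},
\qquad
\tau(a):=\frac{I(1-a)}{I(a)}.
\end{equation}
We write down quadratic mappings $Q_a=Q^{(0)}+aQ^{(1)}$, where $Q^{(0)}$ and $Q^{(1)}$ have integer coefficients, such that
$$
\text{every analytic realization of $Q_a$ is open at $0$}
\iff
\tau(a)\notin\Bigl\{\frac{2j}{2k-1}:j,k\ge1\Bigr\}.
$$
The exceptional parameters form a countable dense set. For every $a$, some $C^\infty$ mapping with Taylor series $Q_a$ is not open.

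Section~\ref{sec:prelim} fixes the notation and states the results quoted from real algebraic geometry. Sections~\ref{sec:unfoldings} and~\ref{sec:open} prove the open mapping theorem, and Section~\ref{sec:exact} proves the converse. Section~\ref{sec:examples} treats the quadratic family and its consequences.

\section{Algebraic and anisotropic preliminaries}\label{sec:prelim}

\subsection{Algebraic cycles and localized Euler classes}

Homology and cohomology have coefficients in $\Z/2$ unless stated otherwise. Let $K$ be a compact real algebraic set. The fundamental classes of its $j$-dimensional algebraic subsets generate a subgroup $H_j^{\alg}(K)\subset H_j(K)$; see \cite[Chapter~11]{BCR}. If $K$ is nonsingular, the Poincar\'e dual subgroups are denoted by $H^*_{\alg}(K)$. For compact nonsingular $K$ we use three known facts.
\begin{enumerate}[label={\rm (A\arabic*)}]
\item The group $H^1_{\alg}(K)$ consists of the first Stiefel--Whitney classes of algebraic line bundles. In particular, these classes pull back to algebraic classes under regular mappings \cite[Section~12.4]{BCR}.
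\item Continuous sections of an algebraic vector bundle are uniform limits of algebraic sections. Topologically isomorphic algebraic vector bundles are algebraically isomorphic \cite[Section~12.3]{BCR}.
\item A smooth closed curve in $K$, possibly disconnected, whose class lies in $H_1^{\alg}(K)$ is isotopic to a nonsingular algebraic curve \cite{BKapprox}.
\end{enumerate}
Fact (A3) is needed only in Section~\ref{sec:exact}.

Let $\sigma$ be a section of a rank $m$ vector bundle over a $k$-dimensional manifold $X$, and suppose that its zero set $K$ is a compact neighborhood retract. If $\mathfrak u$ is the Thom class of the bundle, then $\sigma^*\mathfrak u\in H^m(X,X\setminus K)$ corresponds by duality to the \emph{localized Euler class}
$$
e(\sigma)\in H_{k-m}(K).
$$
It is represented by the zero manifold of any sufficiently small transverse perturbation of $\sigma$, retracted to $K$.

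\subsection{Graded models and their kernels}

Give $Y$ an inner product in which the blocks are orthogonal. Zero blocks are allowed. For $s\in\R$, put $\Delta_s:=\sum_is^iP_i$, so that $T(sx)=\Delta_sT(x)$. We assume that $d:=n-m\ge1$, and write
$$
\PP:=\R\PP^{n-1},\qquad Z:=T^{-1}(0)\cap S^{n-1},\qquad K:=Z/\{\pm1\}\subset\PP .
$$
Let $L$ be the tautological line bundle on $\PP$, and let $\lambda:=w_1(L)$. Pullbacks of bundles and classes keep their names. The sections of
$$
\E:=\bigoplus_{i=1}^pY_i\otimes L^{\otimes i}
$$
are the mappings $\sigma:S^{n-1}\to Y$ with $\sigma(-x)=\Delta_{-1}\sigma(x)$. Thus $T$ is a section of $\E$ with zero set $K$, and it has a class $e(T)\in H_{d-1}(K)$.

\begin{definition}
The kernel of $T$ is \emph{clean, of defect $r$}, if $T'(h)$ has rank $m-r$ for every $h\in Z$ and $K$ is a submanifold of $\PP$ of codimension $m-r$. Then $K$ is a nonsingular algebraic set, and $T'$ embeds its normal bundle $N$ in $\E|_K$. The quotient $\xi:=\E|_K/N$, of rank $r$, is the \emph{cokernel bundle}.
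\end{definition}

We identify the fibre of $\xi$ at $h$ with $(\rge T'(h))^\perp$. Perturbing $T$ by a small transverse section of $\xi$ shows that $e(T)$ is Poincar\'e dual to $w_r(\xi)$.

\section{Zero-free unfoldings of the model}\label{sec:unfoldings}

\subsection{Rescaling along an omitted curve}

After rescaling, an analytic remainder has polynomial coefficients and a parity symmetry. The next definition records these two properties.

\begin{definition}
A \emph{zero-free unfolding} of $T$ is a polynomial mapping $F:\R^n\times\R\to Y$ such that
$$
F(x,0)=T(x),\qquad F(-x,-s)=\Delta_{-1}F(x,s),
$$
and, for some $\varepsilon>0$, we have $F(x,s)\ne0$ whenever $\|x\|=1$ and $0<|s|\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:rescale}
Let $f$ be an analytic realization of $T$. Suppose that $0$ is an isolated zero of $f$, or that \eqref{eq:estimate} fails for every $M$. Then $T$ has a zero-free unfolding.
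\end{lemma}

\begin{proof}
If the zero is isolated, put $G(x,s):=\Delta_s^{-1}f(sx)$.

Suppose instead that \eqref{eq:estimate} fails. There are nonzero $y_\nu\to0$ with $\dist(0,f^{-1}(y_\nu))>\nu q_p(y_\nu)$. Put
$$
\rho_\nu:=\min\{\nu q_p(y_\nu),\,q_p(y_\nu)^{1/2}\},
\qquad z_\nu:=\Delta_{\rho_\nu}^{-1}y_\nu .
$$
Then $(\rho_\nu,z_\nu)\to(0,0)$ within the set
$$
\{(\rho,z):\ \rho>0,\ f(x)\ne\Delta_\rho z\text{ whenever }\|x\|\le\rho\},
$$
which is subanalytic near the origin. The curve selection lemma (see \cite{BM}) gives an analytic curve $(\rho(t),z(t))$ that starts at the origin and lies in this set for small $t>0$. After reparametrization, $\rho(t)=t^j$ with $j\ge1$. The analytic curve $y(t):=\Delta_{t^j}z(t)$ satisfies
$$
P_iy(t)=O(t^{ij+1}),
\qquad
f(x)\ne y(t)\quad\text{for }\|x\|\le t^j .
$$
Put $l:=2p$ and $k:=jl+1$, and define
$$
G(x,s):=\Delta_{s^k}^{-1}\bigl(f(s^kx)-y(s^l)\bigr).
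$$
Here $s^{-ki}P_iy(s^l)=O(|s|^{l-i})$ and $l>i$. Since $l$ is even and $|s|^k\le(s^l)^j$, we have $G(x,s)\ne0$ for $\|x\|=1$ and small $s$ of either sign.

In both cases $G$ extends analytically to $s=0$, with $G(x,0)=T(x)$, and its Taylor coefficients in $s$ are polynomials in $x$. Moreover, $G(-x,-s)=\Delta_{-1}G(x,s)$; in the second case this holds because $k$ is odd and $l$ is even. The \L ojasiewicz inequality \cite{BM} gives $c>0$ and an integer $J\ge1$ such that $\|G(x,s)\|\ge c|s|^J$ for $\|x\|=1$ and small $s$. The Taylor polynomial of $G$ of degree $J$ in $s$ is the required unfolding.
\end{proof}

\subsection{The cycle of an unfolding}

The total space of $L$ is
$$
X:=(S^{n-1}\times\R)/\{\pm1\}=\{[x:s]\in\R\PP^n:x\ne0\},
$$
and $\PP=\{s=0\}\subset X$. A zero-free unfolding $F$ is a section of $\E$ over $X$ whose zero set in $\{|s|\le\varepsilon\}$ is $K$. It therefore has a class $e(F)\in H_d(K)$.

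\begin{proposition}\label{prop:cycle}
Every zero-free unfolding $F$ of $T$ satisfies
$$
\lambda\frown e(F)=e(T)
\qquad\text{and}\qquad
e(F)\in H_d^{\alg}(K).
$$
\end{proposition}

\begin{proof}
Take a small perturbation of $F$ that is transverse to zero both on $X$ and on $\PP$. Its zero manifold $W'$ near $K$ represents $e(F)$, and $W'\cap\PP$ represents $e(T)$. The latter is the transverse zero set in $W'$ of the section $s$ of $L$. This proves the first assertion.

For the second, consider the sections of $\E$ that are constant in the even blocks and linear in $x$ in the odd blocks. They form a finite-dimensional space that spans every fibre. By Sard's theorem, it contains a section $v$ for which
$$
W:=\{(z,t)\in X\times\R:\ t\ne0,\ F(z)=tv(z)\}
$$
is cut out transversally. After multiplication of monomials by powers of $\|x\|^2$, these equations are homogeneous in $(x,s)$. Let $\mathbf W$ be the Zariski closure of $W$ in $\PP^n_\R\times\mathbb A^1_\R$. Each irreducible component of $\mathbf W$ has dimension $d+1$ and is not contained in $\{t=0\}$. The real points of $\mathbf W$ in $X\times(\R\setminus\{0\})$ are smooth and form exactly $W$.

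Let $t_0>0$ be a small regular value of $t|_W$, and let $\Gamma$ be the Euclidean closure of
$$
W\cap\{|s|\le\varepsilon,\ 0<t\le t_0\}.
$$
This compact semialgebraic set lies over a small neighborhood of $K$, and $\Gamma_0:=\Gamma\cap\{t=0\}$ is contained in $K$. Triangulate $\Gamma$, $K$, and the real parts of the components of $\mathbf W\cap\{t=0\}$ compatibly. The mod $2$ boundary of $\Gamma$ consists of $\Gamma\cap\{t=t_0\}$, which represents $e(F)$, and a chain in $\Gamma_0$. Hence
\begin{equation}\label{eq:chain}
e(F)=\Bigl[\sum_\delta n_\delta\,\delta\Bigr],
\end{equation}
where $\delta$ runs over the $d$-simplices of $K$ and $n_\delta$ counts the sheets of $W\cap\{t>0\}$ adjacent to $\delta$.

Every irreducible component of $\mathbf W\cap\{t=0\}$ has dimension $d$. A simplex with $n_\delta\ne0$ is Zariski dense in one such component $V$. Then $s$ and $T$ vanish on $V$, so $V(\R)\subset K$. We claim that $n_\delta$ has the same parity for all $d$-simplices of $V(\R)$.

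Let $\widetilde{\mathbf W}\to\mathbf W$ be the normalization. It is finite, and it is an isomorphism over $W$. Let $V_1,\dots,V_k$ be the prime divisors above $V$. Denote by $f_j$ the degree of $V_j\to V$, and by $e_j$ the order of $t$ along $V_j$. Outside a proper algebraic subset of $V$, each point has $f_j$ distinct complex preimages in $V_j$, and both $\widetilde{\mathbf W}$ and the reduced divisor $\{t=0\}$ are smooth at these preimages.

For a real point, the number of real preimages in $V_j$ is congruent to $f_j$ modulo $2$. Near each of them, $t$ is a unit times the $e_j$th power of a local equation of $V_j$. The number of sides of $V_j(\R)$ on which $t>0$ is therefore congruent to $e_j$. It follows that
$$
n_\delta\equiv\sum_je_jf_j\pmod2,
$$
which proves the claim. Thus \eqref{eq:chain} is a sum of fundamental classes of algebraic subsets of $K$.
\end{proof}

\section{Anisotropic openness of analytic realizations}\label{sec:open}

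\begin{theorem}\label{thm:open}
Let $T:\R^n\to Y$ be a graded model such that
$$
e(T)\notin\lambda\frown H_{n-m}^{\alg}(K).
$$
Then, for every analytic realization $f$ of $T$, there are $M>0$ and a neighborhood $V$ of $0$ such that
$$
\dist\bigl(0,f^{-1}(y)\bigr)\le M\max_{1\le i\le p}\|P_iy\|^{1/i}
\quad\text{for every}\quad y\in V.
$$
In particular, $f$ is open at $0$. Moreover, $0$ is not an isolated zero of $f$.
\end{theorem}

\begin{proof}
If either conclusion fails, Lemma~\ref{lem:rescale} gives a zero-free unfolding. Proposition~\ref{prop:cycle} then contradicts the hypothesis.
\end{proof}

For a mapping on a Banach space, it suffices to verify the hypothesis on one finite-dimensional subspace.

\begin{remark}[Regular directions]
Suppose that $T'(h)$ is surjective for some $h\in Z$. Near $[h]$, the set $K$ is a manifold of dimension $d-1$, and $e(T)$ has nonzero image in $H_{d-1}(K,K\setminus\{[h]\})$. Every class in $H_d(K)$ comes from $K\setminus\{[h]\}$, and so does its cap product with $\lambda$. Hence \eqref{eq:condition} holds. For analytic mappings, this recovers the inverse estimate of \cite{Roubal}.
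\end{remark}

\begin{remark}[The role of analyticity]
The double cover $Z\to K$ gives the exact transfer sequence
$$
H_d(K)\xrightarrow{\ \lambda\frown\ }H_{d-1}(K)\longrightarrow H_{d-1}(Z).
$$
If $H_d^{\alg}(K)$ is replaced by $H_d(K)$ in \eqref{eq:condition}, the condition says that the localized Euler class of $T$ on the sphere is nonzero. That is a topological obstruction, valid for continuous realizations. Analyticity allows all nonalgebraic classes to be disregarded.
\end{remark}

For clean kernels, the obstruction is expressed by characteristic classes and satisfies one further identity.

\begin{corollary}\label{cor:clean}
Suppose that the kernel of $T$ is clean of defect $r$ and that $T$ has a zero-free unfolding. Then there is $\gamma\in H^{r-1}_{\alg}(K)$ such that
\begin{equation}\label{eq:gamma}
\lambda\gamma=w_r(\xi)
\qquad\text{and}\qquad
\Sq^1\gamma=\bigl(w_1(\xi)+\lambda\bigr)\gamma .
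\end{equation}
\end{corollary}

\begin{proof}
Let $\gamma$ be Poincar\'e dual to $e(F)$. Proposition~\ref{prop:cycle} gives algebraicity and the first identity. The normal bundle of $K$ in $X$ is $N\oplus L$, so $F^*\mathfrak u_\E=\mathfrak u_{N\oplus L}\smile\gamma$ in a tubular neighborhood. Every Thom class satisfies $\Sq^1\mathfrak u=w_1\mathfrak u$. Applying $\Sq^1$ gives
$$
w_1(\E)\gamma=\bigl(w_1(N)+\lambda\bigr)\gamma+\Sq^1\gamma .
$$
Since $w_1(\E)=w_1(N)+w_1(\xi)$ on $K$, the second identity follows.
\end{proof}

\section{An exact criterion for clean bifurcation equations}\label{sec:exact}

We now take $m=n-1$, the usual setting of bifurcation theory. The class $e(T)\in H_0(K)$ assigns a parity to each connected component of $K$. It belongs to $\lambda\frown H_1^{\alg}(K)$ precisely when some real algebraic curve in $K$ meets a generic hyperplane with these parities. In addition, $T:S^{n-1}\to Y$ has a Brouwer degree near each connected component of $Z$.

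\begin{theorem}\label{thm:exact}
Let $m=n-1$, and let $T$ have a clean kernel. The following are equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item some polynomial realization of $T$ has an isolated zero at $0$;
\item some analytic realization of $T$ has an isolated zero at $0$;
\item the Brouwer degree of $T$ near every component of $Z$ is zero, and $e(T)\in\lambda\frown H_1^{\alg}(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), Lemma~\ref{lem:rescale} shows that $T$ is a uniform limit of nowhere vanishing mappings on the sphere, so the degrees vanish. Proposition~\ref{prop:cycle} gives the rest of (iii).

Assume (iii). We may suppose that $K\ne\varnothing$. The defect $r$ equals $\dim K$, and $r\ge1$ because a regular isolated zero has degree $\pm1$.

\emph{Step 1.} We find a nonsingular algebraic curve $D\subset K$, possibly empty, and a smooth section of $\xi$ with zero set $D$ whose derivative embeds the normal bundle $N_D$ in $\xi|_D$ with cokernel $L|_D$.

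Put $\omega:=w_1(\xi)+w_1(K)$. Since $w_1(\PP)=n\lambda$, we have
$$
\omega=\kappa\lambda,\qquad \kappa:=n+\sum_ii\dim Y_i .
$$
The obstruction to a nowhere vanishing section of $\xi$ is its Euler class in $H_0(K;\Z^\omega)$, where $\Z^\omega$ denotes the integers twisted by $\omega$. On a component where $\omega=0$, this class is an integer. On passing to a component of $Z$, it is multiplied by $1$ or $2$ and becomes the Brouwer degree, up to sign. It is therefore zero. If $\kappa$ is even, we can take $D=\varnothing$.

Let $\kappa$ be odd. By (A3), choose a nonsingular algebraic curve $D$ with $\lambda\frown[D]=e(T)$. If $r=2$, choose it so that each component of $K$ contains either no point of $D$ or one nonseparating circle. Vector bundles over a circle are classified by rank and $w_1$, so $\xi|_D\cong N_D\oplus L|_D$. The normal coordinate then defines the required section on a tube around $D$.

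Let $K'$ be the complement of the open tube. The only obstruction to extending this section over $K'$ without zeros lies in $H_0(K';\Z^\omega)$. Its image in $H_0(K;\Z^\omega)$ is the Euler class of $\xi$ minus the contribution of the tube. On a component where $\lambda=0$, both terms vanish, the second because the cokernel along $D$ is trivial. On a component where $\lambda\ne0$, the group is $\Z/2$ and the difference is $e(T)-\lambda\frown[D]=0$.

The map $H_0(K';\Z^\omega)\to H_0(K;\Z^\omega)$ is injective except in one situation: $r=2$ and, on some component, $\lambda$ is dual to the circle $D$. There $L|_D\cong N_D$, so $\xi|_D$ is orientable, and the obstruction is an even integer. Rotate the embedding $N_D\to\xi|_D$ through one full turn along $D$. The boundary of the tube covers $D$ twice, and the two contributions have the same sign because $\omega$ is dual to $D$. The obstruction thus changes by $\pm2$ and can be made zero.

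\emph{Step 2.} Lift the section to a smooth section $\sigma_0$ of $\E$ on $\PP$ that vanishes on $D$. Choose a section $\sigma_1$ of $\E\otimes L$ whose image in the trivial line bundle $(\xi|_D/N_D)\otimes L$ vanishes nowhere.

Since $D$ is nonsingular, $\sigma_0$ is a sum of smooth sections multiplied by even polynomials that vanish on $D$. We may therefore approximate $\sigma_0$ and $\sigma_1$ in $C^1$ by polynomial sections, keeping $\sigma_0|_D=0$. All the stated properties persist. For a large even integer $J$, the formula
$$
f(sx):=\Delta_s\bigl(T(x)+s^J\sigma_0(x)+s^{J+1}\sigma_1(x)\bigr),
\qquad \|x\|=1,
$$
defines a polynomial realization of $T$.

Suppose that $f(sx)=0$ along a sequence with $s\downarrow0$. Cleanness gives points $h\in Z$ with $\|x-h\|=O(s^J)$. Let $\pi_h$ be the orthogonal projection onto $\xi_h$. Then $\pi_hT(x)=O(s^{2J})$, and hence
\begin{equation}\label{eq:reduced}
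\pi_h\sigma_0(h)+s\,\pi_h\sigma_1(h)=O(s^J).
\end{equation}
This is impossible if $D=\varnothing$. Otherwise it gives $\dist([h],D)=O(s)$. Project \eqref{eq:reduced} onto the cokernel line at the nearest point of $D$. The first term becomes $O(s^2)$, while the second has norm at least $cs$ for some $c>0$. This contradiction proves (i).
\end{proof}

The next observation converts Theorem~\ref{thm:exact} into an exact openness criterion for a class of models.

\begin{proposition}\label{prop:hat}
For any graded model $T$, define the model $\widehat T(x,w):=(T(x),\|x\|^2-\|w\|^2)$ on $\R^n\times\R^n$. Then $\widehat T$ has a non-open analytic realization if and only if $T$ has an analytic realization with an isolated zero.
\end{proposition}

\begin{proof}
If $f$ has an isolated zero, then $(f(x),\|x\|^2-\|w\|^2)$ locally omits $(0,t)$ for $t>0$.

Conversely, let $\widehat f$ be a non-open analytic realization of $\widehat T$. Curve selection gives an analytic curve $y(t)$, with $y(0)=0$, that is omitted by $\widehat f$ on a fixed ball for small $t>0$. Then $\widehat f(z)-y(\|z\|^{2p+2})$ is an analytic realization of $\widehat T$ with an isolated zero. By the analytic Morse lemma, a change of variables tangent to the identity makes its last component equal to $\|x\|^2-\|w\|^2$. Such a change preserves the model. Restriction to $w=x$ gives the required realization of $T$.
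\end{proof}

\section{Examples and applications}\label{sec:examples}

We construct clean quadratic models whose kernels fibre over a product of two elliptic curves. Equations \eqref{eq:gamma} will determine a single cohomology class on this product. We first decide when that class is algebraic.

\subsection{A class on a product of elliptic curves}

For $0<a<1$, let
$$
C_a:=\{z\in\R^3:\ z_1^2+z_2^2=1,\ az_2^2+z_3^2=1\}.
$$
This curve consists of two circles, $C_a^0$ where $z_3>0$ and $C_a^1$ where $z_3<0$. The Jacobi functions $(\operatorname{cn},\operatorname{sn},\operatorname{dn})$ of modulus $\sqrt a$ have the common period lattice $4I(a)\Z+4iI(1-a)\Z$; see \cite[Chapter~XXII]{WW}. After scaling, they identify the complex projective closure of $C_a$ with
$$
E_a:=\mathbb C/(\Z+i\tau(a)\Z),
$$
compatibly with complex conjugation. The circle $C_a^j$ corresponds to $\operatorname{Im}\zeta=j\tau(a)/2$. By \eqref{eq:tau}, $\tau$ is a decreasing homeomorphism of $(0,1)$ onto $(0,\infty)$, and $\tau(1/2)=1$.

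Call $a$ \emph{exceptional} if $\tau(a)$ is an even integer divided by an odd integer. Put $C:=C_{1/2}$ and $S:=C\times C_a$. The surface $S$ is the union of four tori $S_{ij}:=C^i\times C_a^j$. Let $\lambda,\mu\in H^1(S)$ be the classes that restrict on each torus to the generators pulled back from the first and the second factor, respectively. Define
$$
\gamma_0:=\mu\ \text{ on }C^0\times C_a,
\qquad
\gamma_0:=0\ \text{ on }C^1\times C_a .
$$

\begin{lemma}\label{lem:elliptic}
The class $\gamma_0$ is algebraic if and only if $a$ is exceptional.
\end{lemma}

\begin{proof}
In $H_1(S_{ij})$, write $h_{ij}:=[C^i\times\{\mathrm{pt}\}]$ and $v_{ij}:=[\{\mathrm{pt}\}\times C_a^j]$. The class $\gamma_0$ is dual to $h_{00}+h_{01}$.

By the seesaw principle, every real divisor on $E_{1/2}\times E_a$ is linearly equivalent to a sum of divisors pulled back from the factors and the graph of one real homomorphism, possibly zero. Linearly equivalent divisors have the same class in $H_1(S)$. The pulled-back divisors contribute the span of the classes
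\begin{equation}\label{eq:fibres}
h_{0j}+h_{1j}\qquad\text{and}\qquad v_{i0}+v_{i1}.
\end{equation}
A real homomorphism has the form $\zeta\mapsto\alpha\zeta$, where $\alpha=\beta\tau(a)$ and $\alpha,\beta\in\Z$. It maps $C^0$ to $C_a^0$ and $C^1$ to $C_a^j$, where $j\equiv\beta\pmod2$, with degree $\alpha$. Its graph has the class
\begin{equation}\label{eq:graph}
h_{00}+\alpha v_{00}+h_{1j}+\alpha v_{1j}.
\end{equation}

Consider the sum of the coefficients of $h_{01}$ and $h_{11}$, and the sum of the coefficients of $v_{00}$ and $v_{01}$. This pair of functionals vanishes on \eqref{eq:fibres}. It equals $(\beta,\alpha)$ modulo $2$ on \eqref{eq:graph}, and $(1,0)$ on $h_{00}+h_{01}$. Hence algebraicity of $\gamma_0$ requires a homomorphism with $\beta$ odd and $\alpha$ even.

Conversely, the graph of such a homomorphism has the class $h_{00}+h_{11}$. Adding $h_{01}+h_{11}$ gives $h_{00}+h_{01}$.
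\end{proof}

\subsection{An affine family of quadratic mappings}

Let $o:=(1,0,1)\in C^0$. For $x,z\in\R^3$, define $A(x):\R^5\to\R^3$ and $B(z):\R^2\to\R^2$ by
$$
\begin{aligned}
A(x)v&:=(x-o)\times(v_1,v_2,v_3)+v_4(x_1+1,x_2,0)+v_5(0,x_2,2x_3+2),\\
B(z)w&:=\bigl((1-z_1)w_1-z_2w_2,\ (1+z_1)w_2-z_2w_1\bigr).
\end{aligned}
$$
For $x\in C\setminus\{o\}$, the range of $A(x)$ is $(x-o)^\perp$. At $o$, it is the normal plane of $C$. Thus $(\rge A)^\perp$ is an algebraic line bundle on $C$ with the section $x-o$, which has one simple zero. This bundle is nontrivial on $C^0$ and trivial on $C^1$.

For $z\in C_a$, the matrix $B(z)$ has rank one, and $(\rge B(z))^\perp$ is the line at half the polar angle of $(z_1,z_2)$. This bundle is nontrivial on both circles. Consequently,
$$
\xi_S:=(\rge A)^\perp\oplus(\rge B)^\perp\subset S\times\R^5
$$
is a sum of two algebraic line bundles with the classes
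\begin{equation}\label{eq:roots}
(\lambda,\mu)\ \text{ on }C^0\times C_a,
\qquad
(0,\mu)\ \text{ on }C^1\times C_a .
\end{equation}

Write
$$
u=(x,z,v,w,\rho)\in\R^3\times\R^3\times\R^5\times\R^2\times\R=\R^{14}.
$$
The variables of our quadratic mapping are $\theta,\eta,U_1,\dots,U_{14}\in\R^2$. For a polynomial $\phi(u)$ of degree at most two, let $\phi^\sharp(\theta,U)$ be the quadratic form obtained by the substitutions
$$
1\mapsto\|\theta\|^2,\qquad
u_j\mapsto\langle\theta,U_j\rangle,\qquad
u_ju_k\mapsto\langle U_j,U_k\rangle .
$$
If $U_j=u_j\theta$ for all $j$, then $\phi^\sharp=\|\theta\|^2\phi(u)$. Define $Q_a:\R^{32}\to\R^{26}$ by the components
\begin{align}
&\det(\theta,U_j),\qquad j=1,\dots,14,\tag{Q1}\\
&x_1^\sharp-\theta_1^2+\theta_2^2,\qquad x_2^\sharp-2\theta_1\theta_2,\qquad
(x_1^2+2x_2^2+2x_3^2-3)^\sharp,\tag{Q2}\\
&(z_1^2+z_2^2-1)^\sharp,\qquad(az_2^2+z_3^2-1)^\sharp,\tag{Q3}\\
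&(A(x)v)^\sharp,\qquad(B(z)w)^\sharp,\tag{Q4}\\
&(\|v\|^2+\|w\|^2+\rho^2-1)^\sharp,\tag{Q5}\\
&\|\eta\|^2-\|\theta\|^2.\tag{Q6}
\end{align}
This is a graded model with $Y=Y_2$. Its smooth realizations are the mappings with second-order Taylor polynomial $Q_a$.

For $x\in C$, let $L_x\subset\R^2$ be the line at half the polar angle of $(x_1,x_2)$. It is given by $[1+x_1:x_2]=[x_2:1-x_1]$, and it defines an algebraic line bundle $L$ on $S$ with $w_1(L)=\lambda$. Two properties follow directly from the equations.
\begin{enumerate}[label={\rm (Z\arabic*)}]
\item If $\theta=0$ and (Q2), (Q3), and (Q5) vanish, then $U=0$.
\item If $\theta\ne0$, then (Q1)--(Q3) vanish if and only if $U_j=u_j\theta$ for all $j$, with $(x,z)\in S$ and $\theta\in L_x$.
\end{enumerate}

\begin{lemma}\label{lem:kernel}
The kernel $K$ of $Q_a$ is clean of defect two. There is a regular mapping $\iota:S\to K$ that pulls back the tautological bundle to $L$ and the cokernel bundle to $\xi_S$.
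\end{lemma}

\begin{proof}
By (Z1) and (Q6), $\theta\ne0$ on $K$. There the $19$ equations (Q1)--(Q3) are transverse, and they leave $(v,w,\rho)$ and $\eta$ free. The derivative of (Q4)--(Q6) in these free variables has the range
$$
\rge A(x)\oplus\rge B(z)\oplus\R^2,
$$
of dimension five. Hence $Q_a'$ has rank at least $24$ on the kernel, and its range together with the fibre of $\xi_S$ spans $\R^{26}$.

The kernel of $A\oplus B$ has rank four. Thus $K$ is a smooth $S^4\times S^1$-bundle over $S$, of codimension $24$ in $\R\PP^{31}$. The rank is therefore exactly $24$, and the cokernel bundle is the pullback of $\xi_S$. Define $\iota$ by taking $v=0$, $w=0$, $\rho=1$, and $\eta=\theta\in L_x\setminus\{0\}$.
\end{proof}

\begin{theorem}\label{thm:pencil}
For $0<a<1$, the following are equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\tau(a)$ is not an even integer divided by an odd integer;
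\item every analytic realization $f$ of $Q_a$ satisfies $\dist(0,f^{-1}(y))=O(\|y\|^{1/2})$ as $y\to0$;
\item every analytic realization of $Q_a$ is open at $0$;
\item every polynomial realization of $Q_a$ is open at $0$;
\item no analytic realization of $Q_a$ has an isolated zero at $0$.
\end{enumerate}
For every $a$, there is a $C^\infty$ mapping with Taylor series $Q_a$ that is not open at $0$ and has an isolated zero there.
\end{theorem}

\begin{proof}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

Suppose that (ii) or (v) fails. Lemma~\ref{lem:rescale}, Corollary~\ref{cor:clean}, Lemma~\ref{lem:kernel}, and (A1) give $\gamma\in H^1_{\alg}(S)$ with
$$
\lambda\gamma=w_2(\xi_S),
\qquad
\gamma^2=\bigl(w_1(\xi_S)+\lambda\bigr)\gamma .
$$
On each torus write $\gamma=b\lambda+c\mu$. There $\lambda^2=\mu^2=\gamma^2=0$ and $\lambda\mu\ne0$. By \eqref{eq:roots}, the first identity gives $c=1$ over $C^0$ and $c=0$ over $C^1$. In both cases the second identity reads $0=b\lambda\mu$. Hence $\gamma=\gamma_0$, and $a$ is exceptional by Lemma~\ref{lem:elliptic}. This proves that (i) implies (ii) and (v).

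For the remaining assertions, let $f$ be obtained from $Q_a$ by adding an $\R^5$-valued mapping $g(\theta,U)$ to (Q4). Suppose that
\begin{equation}\label{eq:removal}
g(\theta,U)\in(\xi_S)_{(x,z)}\setminus\{0\}
\quad\text{at all points described in (Z2).}
\end{equation}
At these points, (Q4) is orthogonal to $g$. Together with (Z1), this shows that the first $25$ components of $f$ vanish only if $\theta=0$ and $U=0$. The last component then equals $\|\eta\|^2$. Consequently, $f$ has no zero other than the origin, and it omits $(0,\dots,0,-t)$ for every $t>0$. It remains to construct $g$. For $\theta\ne0$, regard $x$ and $z$ as functions of $(\theta,U)$ through $u_j=\langle\theta,U_j\rangle/\|\theta\|^2$.

Let $a$ be exceptional. By Lemma~\ref{lem:elliptic} and (A1), there are algebraic line bundles $\Lambda$ and $\Lambda'$ on $S$ with the classes $\gamma_0$ and $\gamma_0+w_1(\xi_S)$. This pair equals $(\mu,\lambda)$ over $C^0$ and $(0,\mu)$ over $C^1$. By \eqref{eq:roots} and (A2), $\xi_S\cong\Lambda\oplus\Lambda'$ algebraically.

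The bundle $\Lambda$ is trivial over $C^1$, and $\operatorname{Hom}(L,\Lambda')$ is trivial over $C^0$. By (A2), they have algebraic sections $G_0$ and $G_1$ on $S$ that vanish nowhere over $C^1$ and over $C^0$, respectively. Their values lie in complementary summands, so
$$
G_0(x,z)+G_1(x,z)\theta\in(\xi_S)_{(x,z)}\setminus\{0\}
\quad\text{for all }(x,z)\in S,\ \theta\in L_x\setminus\{0\}.
$$
Extend $G_1$ by zero on $L^\perp$. After clearing positive denominators, we may regard $G_0$ and $G_1$ as polynomial matrices. For large $J$,
$$
g:=\|\theta\|^{2J}\bigl(G_0(x,z)+G_1(x,z)\theta\bigr)
$$
is a polynomial in $(\theta,U)$ of order at least $2J$, and it satisfies \eqref{eq:removal}. Thus (iv) and (v) fail, which completes the proof of the equivalence.

Finally, let $a$ be arbitrary. By \eqref{eq:roots}, the first summand of $\xi_S$ becomes trivial on the double cover $\{(x,z,\theta):(x,z)\in S,\ \theta\in L_x,\ \|\theta\|=1\}$. Extend a nowhere vanishing section to a compactly supported smooth mapping $\psi:\R^6\times S^1\to\R^5$, and put
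$$
g:=e^{-1/\|\theta\|^2}\,\psi(x,z,\theta/\|\theta\|),
$$
with $g=0$ for $\theta=0$. This mapping is $C^\infty$, is flat at the origin, and satisfies \eqref{eq:removal}.
\end{proof}

For example, $\tau(1/2)=1$, so every analytic realization of $Q_{1/2}$ is open. The classical value $\tau(17-12\sqrt2)=2$ gives an exceptional parameter.

\subsection{Algebraic unsolvability}

We may also read a mapping into $\R^{26}$ as a program whose objective is the last component and whose equality constraints are the other $25$ components.

\begin{corollary}\label{cor:unsolvable}
None of the following sets of $2$-jets of mappings $(\R^{32},0)\to(\R^{26},0)$ is semialgebraic, subanalytic, or definable in any o-minimal structure:
\begin{enumerate}[label={\rm (\roman*)}]
\item the jets all of whose analytic representatives are open at $0$;
\item the jets all of whose analytic representatives have a non-isolated zero at $0$;
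\item the jets of analytic programs for which $0$ is a local minimizer.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:pencil}, the first two sets meet the segment $\{Q_a:0<a<1\}$ exactly at the nonexceptional parameters. Openness excludes local minimality. For exceptional $a$, the objective constructed above equals $\|\eta\|^2$ on the feasible set. The third set therefore meets the segment exactly at the exceptional parameters. These parameters form a countable dense set, whereas a set of any of the stated types meets a compact segment in finitely many points and intervals.
\end{proof}

\begin{remark}[Degrees of counterexamples]
Fix $k$. The parameters $a$ for which $Q_a$ has a non-open polynomial realization of degree at most $k$ form a semialgebraic set. This set is countable, hence finite. Thus, for all but finitely many exceptional $a$, every realization of degree at most $k$ is open, although some realization of higher degree is not.
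\end{remark}

\section{Conclusions and outlook}

For analytic mappings, higher-order openness depends on the algebraic cycles of the kernel of the Taylor model. Theorem~\ref{thm:open} gives a sufficient condition at every order, with the blockwise exponents $1/i$ and without a rank assumption. Theorems~\ref{thm:exact} and~\ref{thm:pencil} show that algebraic cycles also enter the exact answer. As a consequence, no finite system of algebraic conditions on the first two derivatives characterizes the jets that force openness. The same holds for the existence of nontrivial solutions and for the strongest necessary optimality condition.

Condition \eqref{eq:condition} is not necessary for general models. Exact openness criteria have been proved here only for the family $Q_a$ and for the models obtained from Theorem~\ref{thm:exact} through Proposition~\ref{prop:hat}. The dimensions $32$ and $26$ are not claimed to be minimal. Our arguments do not decide whether the jets that force openness of all $C^\infty$ realizations form a semialgebraic set. They also leave open whether the analytic problem is algorithmically undecidable in some fixed dimension.

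\end{document}
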